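# A Monte-Carlo Algorithm for Combinatorial Prediction Markets with Martingale Prices and Small Information Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing a combinatorial prediction market under the logarithmic market scoring rule is #P-hard. We give a Monte-Carlo algorithm that follows such a market trade by trade, for arbitrary securities given as black boxes. We assume that the opening prices can be evaluated and sampled, and that prices form a martingale, as Bayesian posteriors do. With high probability, the algorithm approximates the partition function multiplicatively and prices additively. For trades of bounded size, its runtime is polynomial in the size of the input, the inverse error parameters, and the *information width* of the prices. The logarithm of this width is a high quantile of the pointwise mutual information across the cuts of a given tree, such as a tournament bracket. The width can be polynomial even when the prices have large treewidth and exponential rank. The algorithm needs no bound on the width in advance. We also show that polynomial dependence on the width is necessary for black-box securities, and that the martingale assumption and the additive error cannot be removed unless NP = RP.

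## 1 Introduction

A prediction market sells securities that pay \$1 if some event occurs, and reads their prices as probabilities. A combinatorial market lets traders compose their own events from $n$ underlying variables, such as the matches of a tournament. Hanson's *logarithmic market scoring rule (LMSR)* [10] keeps all these prices consistent by maintaining one distribution over the $2^n$ outcomes. Computing its prices is #P-hard [5].

There are two standard ways around this obstacle. The first is dynamic programming. Chen, Goel, and Pennock [6] restrict tournament bets so that the prices remain a Bayesian network of small treewidth. The second is importance sampling. Xia and Pennock [22] price any security in disjunctive normal form (DNF), assuming that the price of every outcome is within a constant factor of a known distribution built from historical win rates.

This assumption says that the traders know almost nothing that the market maker does not. If they correct the odds of each match by one percent, the factor is already exponential in $n$. The difficulty is inherent in importance sampling, whose cost is typically exponential in the total information that separates the target from the proposal [4]. Xia and Pennock ask whether there is a better proposal, whether other securities and other markets can be handled, and how to update prices as results arrive.

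**Our contribution.** We show that, when prices form a martingale, the cost need only be exponential in the information that crosses a *single cut*. Fix a binary tree on the variables, and define the information width of a distribution from the pointwise mutual information between each subtree and its complement (Definition 2).

- Our main result (Theorem 1) is an algorithm that tracks any martingale LMSR market whose opening prices can be evaluated and sampled. Securities are arbitrary black boxes, and match results may be announced along the way. For updates of bounded size, the runtime is polynomial in the width. The accuracy guarantee does not depend on the width: a large width only slows the algorithm down.
- The main tool (Theorem 2) involves no martingale. For any distribution of polynomial width, polynomially many samples and an oracle for the unnormalized density suffice to estimate the partition function and to generate any number of fresh approximate samples.
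- We give a condition on trades that keeps the width polynomial (Theorem 3). In a tournament it allows unlimited betting on who wins which match and on a few totals, such as the number of upsets. It also allows arbitrary other bets, provided that the squared sizes of those straddling any one cut sum to $O(\log n)$, in units of the liquidity.

Posteriors form a martingale whenever the data come from the model. Theorem 1 is therefore also a result on Bayesian inference with black-box likelihoods, in which information takes the place of treewidth.

Both earlier settings have polynomial width (Proposition 2). However, the algorithms of [6] and [22] need no martingale assumption, and their prices are exact and multiplicatively accurate, respectively. Section 7 shows that neither feature extends to all markets of polynomial width, unless NP = RP. Our polynomials have large degree, and we have not optimized them.

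**Other related work in AI.** Other approaches to combinatorial markets use junction trees [19], relax the consistency of prices [1; 7], call an integer programming solver [12], fit a pairwise model [17], or link separate order books [15].

Our sampler is a form of divide-and-conquer sequential Monte Carlo, due to Lindsten et al. [14]. Kuntz, Crucinio, and Johansen [13] prove error bounds and limit theorems for that method. They note that one would like its intermediate targets to be the true marginals, which are generally unavailable. We approximate these marginals by averages of conditional distributions, an idea of Gelfand and Smith [8]. That the number of terms needed is governed by pointwise mutual information is the soft-covering principle of Han and Verdú [9]. The difficulty here is that the conditionals are themselves intractable.

Tensor cross approximation [16] also probes a black box at recombined arguments, and Vidal's simulation of slightly entangled quantum computations [21] also follows a process whose cuts stay simple. Both rely on low rank. Koehler, Lee, and Vuong [11] generate fresh samples from old ones under a higher-order spectral gap. Boyen and Koller [3] use the fact that conditioning does not increase the expected error of an approximate belief, and we use a version of it too. Interleaving counting with sampling over stored tables is familiar from approximate counting for automata [2]. We know of no earlier algorithm for black-box densities whose cost is bounded by the information across cuts.

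## 2 Preliminaries

### 2.1 LMSR Markets with Martingale Prices

The outcomes are $x\in\{0,1\}^n$, with $n\ge2$, and a *security* is a function $F:\{0,1\}^n\to[0,1]$. The market opens with a distribution $\mu_0$. An *update* is a function $f_t:\{0,1\}^n\to[0,1]$. After $t$ updates, the weights, the partition function, and the prices are
$$w_t(x)=\mu_0(x)\prod_{s\le t}f_s(x),\qquad Z_t=\sum_xw_t(x),\qquad \mu_t=w_t/Z_t.$$
We assume $Z_t>0$ and write $r_t=Z_t/Z_{t-1}$. The price of $F$ is $\sum_x\mu_t(x)F(x)$.

In an LMSR market with liquidity $b$, buying $q$ shares of $F$ is the update $f_t\propto e^{qF/b}$. Negative $q$ means selling. The trader's net gain at outcome $x$ is $b\ln(f_t(x)/r_t)$. If $|q|\le b$, we scale $f_t$ into $[1/e,1]$, so that $r_t\ge1/e$. Announcing that $x_i=c$ is the update $f_t=\mathbf 1[x_i=c]$.

We assume that $\mu_0$ can be sampled, and that $\mu_0$ and each $f_t$ can be evaluated. Each such call counts as one operation, as does each arithmetic operation and each toss of a biased coin.

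Let $\mathcal F_{t-1}$ denote the history before update $t$, including all coins that the algorithm has tossed.

**Definition 1** *A market is a* martingale market *if $E[\mu_t(x)\mid\mathcal F_{t-1}]=\mu_{t-1}(x)$ for all $t$ and $x$.*

This is the usual efficient-market condition [18]. It holds when the true outcome is drawn from $\mu_0$ and each $f_t$ is proportional to the likelihood of a new signal about it. The experiment that produces the signal may depend on the whole history.

### 2.2 Tournaments and Decomposition Trees

A *decomposition tree* is a rooted binary tree whose leaves are the variables. We identify a node with the set of variables in its subtree. A node is *inner* if it is neither a leaf nor the root.

Given a node $v$, we write $x=(a,y)$, where $a$ values the variables inside $v$ and $y$ values the rest. For a nonnegative function $\nu$ on outcomes, $\nu(a)$ and $\nu(y)$ denote its marginal sums, and $|\nu|$ denotes its total.

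A knockout tournament with $n+1$ teams, a power of two, has one variable per match. The variable records whether the team from the left or the right branch wins. Let $B_u$ be the sub-bracket consisting of match $u$ and all matches leading to it. In the *bracket tree*, $B_u$ is a leaf if $u$ is in the first round. Otherwise its children are $\{u\}$ and $B_u\setminus\{u\}$, and the latter splits into the two sub-brackets feeding $u$.

As in [22], $\pi_h$ is the distribution obtained by simulating the matches with pairwise win rates $h$. It is easy to evaluate and sample, so it can serve as $\mu_0$.

### 2.3 Information Width

Fix a decomposition tree. For a distribution $\mu$ and an outcome $x=(a,y)$ with $\mu(x)>0$, let
$$K_v(x)=\frac{\mu(a,y)}{\mu(a)\mu(y)}.$$
Then $\ln K_v$ is the pointwise mutual information across the cut at $v$. Its mean is the Shannon mutual information.

**Definition 2** *The* information width *$W_\eta(\mu)$ is the least $L\ge1$ such that $\mu\{x:\max_vK_v(x)>L\}\le\eta$.*

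**Example 1** A product distribution has width 1, however far it is from $\mu_0$. Next, let $v$ contain half the variables, and let $\mu$ be uniform on the pairs $(a,y)$ with even inner product. The matrix $\mu(a,y)$ has rank at least $2^{n/2}-1$, but $K_v\le3$ everywhere. □

### 2.4 Certified Samplers

A *sampler* is a randomized procedure that outputs an outcome or fails. Let $\sigma(x)$ be the probability that it outputs $x$.

**Definition 3** *Let $w\ge0$ have total weight $Z>0$. A sampler is* certified for $w$ at level *$z>0$ if $z\sigma(x)\le w(x)$ for all $x$. Its* coverage *is $m=z|\sigma|/Z\in[0,1]$.*

The output given success has law $\bar\sigma=\sigma/|\sigma|$, and $m\bar\sigma\le w/Z$. Hence $\bar\sigma$ is within total variation distance $1-m$ of $w/Z$.

## 3 Overview of Our Algorithm

Algorithm 1 maintains a sampler $S_t$ that is certified for $w_t$ at a level $z_t$. When $f_t$ arrives, there is an easy way to get one: run $S_{t-1}$, and keep its output $x$ with probability $f_t(x)$. In a martingale market this preserves the expected coverage. However, the success probability falls with every update.

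We therefore rebuild the sampler. We store some outputs of the easy sampler, called *guides*, and pass them to Algorithm 2. The new sampler uses only $w_t$ and the guides, so it never calls an earlier sampler. It is certified whatever the guides are. We can thus check that it has kept the inherited coverage by observing how often it fails. If it fails too often, we double the number of guides.

**Algorithm 1: TrackPrices**

```
Input: a decomposition tree, ε, δ, and updates f_1, f_2, ...
Output: after each update, a number z_t and a sampler S_t.
1  Let S_0 sample μ_0, and let z_0 = 1.
2  for t = 1, 2, ... do
3     Let η = η_t = εδ/(300 t²).
4     Let S' run S_{t-1} and keep its output x with probability f_t(x).
5     Run S' until it succeeds ⌈4/η³⌉ times. Let z_t be z_{t-1} times
      the fraction of these runs that succeeded.
6     for M = 2, 4, 8, ... do
7        For each inner node v, get M fresh outputs (a,y) of S' and
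         store their parts y as the guides of v.
8        Let S_t be Algorithm 2 with w_t, z_t, and these guides.
9        Run S_t ⌈M/η²⌉ times. If at most an 8η fraction of the runs
         fail, output z_t and S_t and go on to the next update.
10    end
11 end
```

Write $W_t=W_{\eta_t}(\mu_t)$ for $t\ge1$, and $W_0=1$.

**Theorem 1** *Consider a martingale market, a decomposition tree, and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over the updates and the coins of Algorithm 1, the following hold for all $t\ge1$.*

1. *$(1-\epsilon)Z_t\le z_t\le(1+\epsilon)Z_t$.*
2. *$S_t$ succeeds with probability at least $1/2$. Its output given success is within total variation distance $\epsilon$ of $\mu_t$.*
3. *Processing update $t$, and each run of $S_t$, take time polynomial in $n$, $t$, $1/\epsilon$, $1/\delta$, $1/r_t$, $W_{t-1}$, and $W_t$.*

On this event, averaging any security over $O(\epsilon^{-2}\log(2/\delta))$ outputs of $S_t$ gives its price within $2\epsilon$, with probability at least $1-\delta$.

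The market maker can also charge for trades by using $z_t/z_{t-1}$ in place of $r_t$. At the true outcome $x$, its loss is then at most $\sum_{s\le t}b\ln(f_s(x)z_{s-1}/z_s)$, since the terms for announcements are nonnegative. On the same event, this sum telescopes to at most the usual LMSR bound $b\ln(1/\mu_0(x))$ plus $b\ln\frac1{1-\epsilon}$.

We analyze Algorithm 2 in Section 4 and prove Theorem 1 in Section 5.

## 4 Recombining Partial Outcomes

Fix weights $w$ with total $Z>0$, and let $\mu=w/Z$. Algorithm 2 builds a *table* for each node, that is, a nonnegative function on inside valuations with few nonzero entries. It forms all combinations of the entries in the two children's tables. Each guide $y$ then distributes one vote over these combinations, according to their weight when completed by $y$. The votes decide which combinations are kept.

**Algorithm 2: Recombine**

```
Input: w, a level z > 0, and M ≥ 2 guides for each inner node.
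1  For each leaf v, let Q_v(0) = Q_v(1) = 1.
2  for each non-leaf v with children v1, v2, children first, do
3     Let P_v(a1,a2) = Q_v1(a1) Q_v2(a2).
4     if v is inner, with guides y_1, ..., y_M, then
5        Let U_v(y) = Σ_a P_v(a) w(a,y).
6        For each a with P_v(a) > 0, let
            g_v(a) = (1/M) Σ_j w(a,y_j)/U_v(y_j),   where 0/0 = 0.
7        Make M independent draws. Each is a with probability
         P_v(a) g_v(a), and is blank with the remaining probability.
8        If a was drawn c > 0 times, let Q_v(a) = c/(M g_v(a)).
         All other entries of Q_v are 0.
9  end
10 Let Ẑ = Σ_x P_root(x) w(x).
11 Output x with probability P_root(x) w(x)/max(Ẑ,z). Otherwise fail.
```

**Example 2** Take four teams, with semifinals $x_1,x_2$ and final $x_3$, and let $w$ be the indicator of $\{000,111\}$. The only inner node is $v=\{x_1,x_2\}$. A guide $x_3=0$ votes for $00$, and a guide $x_3=1$ votes for $11$. If both kinds occur, then $Q_v(00)$ and $Q_v(11)$ both have mean 1, whatever the proportions of the guides. □

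**Proposition 1** *For any fixed guides, Algorithm 2 uses $O(nM^3)$ evaluations of $w$, and every table entry has expectation at most 1. The algorithm is certified for $w$ at level $z$, and $z|\sigma|=E\min(\hat Z,z)$.*

**Proof.** Each $Q_v$ has at most $M$ nonzero entries, so each $P_v$ has at most $M^2$. Given $P_v$, the mean of $Q_v(a)$ is $P_v(a)$ or 0. The tables of two siblings are independent, so the bound on expectations follows by induction. Hence $z\sigma(x)\le w(x)E[P_{\rm root}(x)]\le w(x)$. Finally, $z\hat Z/\max(\hat Z,z)=\min(\hat Z,z)$. □

The next lemma is the core of the paper. Its guides may miss part of $\mu$ entirely, and Algorithm 2 still recovers nearly all the mass that they represent. The error does not depend on how much is missing, which prevents errors from compounding over time. We write $s_+=\max(s,0)$.

**Lemma 1** *Let $\rho$ be a distribution with $m\rho\le\mu$, where $0\le m\le1$. Let $\eta\in(0,1)$ and $L\ge W_\eta(\mu)$. Suppose that all guides are the outside parts of independent samples from $\rho$, and that*
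$$M\ge M^*:=2n^2L\,(6n/\eta)^5.$$
*Then $E[(m-\hat Z/Z)_+]\le2\eta$, where the expectation is over the guides and the draws.*

**Proof.** Scaling $w$ does not change the tables, so assume $w=\mu$ and $Z=1$. Put $\alpha=\eta/(6n)$ and $\kappa=\alpha^3/2$, so that $M\ge2n^2L/\alpha^5$. There are fewer than $n$ inner nodes.

*Step 1: discarding atypical outcomes.* Obtain $\lambda$ from $m\rho$ by deleting every outcome with $\max_vK_v>L$, and every outcome with $\rho(y)<\alpha\mu(y)$ at some inner node. The first deletion removes mass at most $\eta$. The second removes at most $\alpha$ per node. Thus $\lambda\le\mu$ and
$$|\lambda|\ge m-\eta-n\alpha.\tag{1}$$
At every inner node,
$$\lambda(a,y)\le L\mu(a)\mu(y),\qquad \lambda(a,y)>0\ \Rightarrow\ \rho(y)\ge\alpha\mu(y).\tag{2}$$

*Step 2: pruned tables.* Call an entry $a$ of $P_v$ *starved* if $g_v(a)<\kappa\mu(a)$. For the analysis only, define pruned tables as follows. At leaves, $Q'_v=Q_v$. At other nodes, $P'_v$ is the product of the children's tables $Q'$. At inner nodes, $Q'_v(a)=Q_v(a)$ if $P'_v(a)>0$ and $a$ is not starved, and $Q'_v(a)=0$ otherwise.

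Each pruned entry equals the original entry or 0, so it has mean at most 1. For a non-leaf $v$, let
$$\varphi_v(y)=\sum_aP'_v(a)\lambda(a,y).$$
At the root this is a number, and $\hat Z\ge\varphi_{\rm root}$. For inner $v$, define the erased mass $e_v$ and the noise $D_v$ by
$$e_v(y)=\sum_{a\text{ starved}}P'_v(a)\lambda(a,y),\qquad \sum_aQ'_v(a)\lambda(a,y)=\varphi_v(y)-e_v(y)+D_v(y).$$

*Step 3: the noise is small.* Condition on everything that precedes the draws at $v$, including its guides. Then $\sum_aQ'_v(a)\lambda(a,y)$ is an average of $M$ independent variables. For each non-starved $a$ with $P'_v(a)\mu(a)>0$, such a variable takes the value $\lambda(a,y)/g_v(a)$ with probability $P'_v(a)g_v(a)$. Otherwise it is 0.

Its mean is $\varphi_v(y)-e_v(y)$. By (2), its values are at most $L\mu(y)/\kappa$, so its second moment is at most $L\mu(y)\varphi_v(y)/\kappa$. Since $E\varphi_v(y)\le\mu(y)$, we get $E[D_v(y)^2]\le L\mu(y)^2/(\kappa M)$. Therefore
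$$E\sum_y|D_v(y)|\le\sqrt{L/(\kappa M)}\le\alpha/n.\tag{3}$$

*Step 4: errors add.* Fix a non-leaf $v$, and process the inner nodes strictly within its subtree, children first. At each moment, the maximal processed nodes and the remaining leaves partition $v$. The product of their tables $Q'$ starts as the constant 1 and ends as $P'_v$.

Processing $u$ replaces the factor $P'_u$ by $Q'_u$. Let $O_u$ be the product of the other factors at that moment. It is a function of the valuations $c$ of $v\setminus u$. Telescoping gives
$$\varphi_v(y)-\lambda(y)=\sum_u\sum_cO_u(c)\,\big(D_u(c,y)-e_u(c,y)\big).$$
The factor $O_u$ depends only on guides and draws in subtrees disjoint from $u$. It is therefore independent of $(D_u,e_u)$, and $E\,O_u(c)\le1$. Using (3) and $e_u\ge0$, we obtain
$$E\sum_y(\varphi_v(y)-\lambda(y))_+\le\alpha,\tag{4}$$
$$E(|\lambda|-\varphi_{\rm root})_+\le\alpha+\sum_{u\text{ inner}}E|e_u|.\tag{5}$$

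*Step 5: little mass is starved.* Fix an inner node $v$. Let $H=\{y:U_v(y)>\mu(y)/\alpha\}$ be the set where the normalizer is badly overestimated. As $E\,U_v(y)\le\mu(y)$, Markov's inequality gives $E\mu(H)\le\alpha$. Together with (4), this yields
$$E\sum_{y\in H}\varphi_v(y)\le2\alpha.\tag{6}$$

Now condition on the guides and draws strictly within the subtree of $v$. This fixes $P_v$, $P'_v$, and $H$, while the guides $y_j$ of $v$ remain independent samples from $\rho$. For $a$ with $P'_v(a)\mu(a)>0$, define
$$\xi_a(y)=\frac{\alpha\lambda(a,y)}{\mu(a)\mu(y)}\quad\text{if }y\notin H\text{ and }\mu(y)>0,$$
and $\xi_a(y)=0$ otherwise. Then $0\le\xi_a\le\alpha L$, and the definition of $H$ gives
$$\frac{g_v(a)}{\mu(a)}\ge\frac1M\sum_j\xi_a(y_j).$$
There are two cases.

- If $\sum_{y\notin H}\lambda(a,y)\ge\alpha\mu(a)$, then (2) gives $E_\rho\xi_a\ge\alpha^3=2\kappa$. The variance of $\xi_a$ is at most $\alpha L\,E_\rho\xi_a$. By Chebyshev's inequality, $a$ is starved with probability at most $4\alpha L/(M\alpha^3)\le\alpha$.
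- Otherwise, $\lambda(a)\le\alpha\mu(a)+\sum_{y\in H}\lambda(a,y)$.

In both cases,
$$\lambda(a)\Pr[a\text{ is starved}]\le\alpha\mu(a)+\sum_{y\in H}\lambda(a,y).$$
Multiply by $P'_v(a)$, sum over $a$, and take expectations. By (6), $E|e_v|\le3\alpha$.

Combining this with (1) and (5),
$$E(m-\hat Z)_+\le\eta+n\alpha+\alpha+3n\alpha\le2\eta.\qquad\square$$

**Theorem 2** *Let $\epsilon,\delta\in(0,1/2)$. Suppose we are given a decomposition tree, an oracle for $w$, and a bound $L\ge W_{\epsilon\delta/12}(\mu)$. From $\mathrm{poly}(n,L,1/\epsilon,1/\delta)$ independent samples of $\mu$, we can construct a number $z$ and a sampler such that, with probability at least $1-\delta$, we have $|z-Z|\le\epsilon Z$ and the sampler is certified at level $z$ with coverage at least $1-\epsilon$. The construction and each run take time $\mathrm{poly}(n,L,1/\epsilon,1/\delta)$, and runs use no further samples.*

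**Proof.** Apply Lemma 1 with $\rho=\mu$, $m=1$, and $\eta=\epsilon\delta/12$. Let $z$ be the value of $\hat Z$ in one run of lines 1–10. Since $E\hat Z\le Z$, we have $E|\hat Z-Z|\le2E(Z-\hat Z)_+\le4\eta Z$. By Markov's inequality, each of the bounds
$$|z-Z|\le2\epsilon Z/3,\qquad E[(Z-\hat Z)_+\mid\text{guides}]\le\epsilon Z/3$$
fails with probability at most $\delta/2$. When both hold, a fresh run satisfies $E\min(\hat Z,z)\ge(1-\epsilon)Z$. Now use Proposition 1. □

## 5 Following the Market

In this section we prove Theorem 1. By Proposition 1, every $S_t$ is certified for $w_t$ at level $z_t$. Let $m_t$ be its coverage, so $m_0=1$. The sampler $S'$ of line 4 is certified for $w_t$ at level $z_{t-1}$. Let $m'_t$ be its coverage.

**An update preserves expected coverage.** Let $\sigma_{t-1}$ be the output law of $S_{t-1}$. Summing over outcomes with $w_{t-1}(x)>0$,
$$m'_t=\sum_x\frac{z_{t-1}\sigma_{t-1}(x)}{w_{t-1}(x)}\,\mu_t(x).$$
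The coefficients are determined by $\mathcal F_{t-1}$, so Definition 1 gives
$$E[m'_t\mid\mathcal F_{t-1}]=m_{t-1}.\tag{7}$$

**Rebuilding loses little coverage.** Condition on $\mathcal F_{t-1}$ and $f_t$, and write $\eta=\eta_t$. Suppose that $m'_t\ge7/8$ and $z_{t-1}\le\frac98Z_{t-1}$. The success probability of $S'$ is then $p=m'_tZ_t/z_{t-1}\ge r_t/2$.

Let $M^*$ be as in Lemma 1, with $L=W_t$. Call the rebuilding *good* if (a)–(d) below all hold. We show that each contributes at most $\eta$ to the probability that it is not good.

*(a) $z_t$ lies in $(1\pm\eta)m'_tZ_t$.* With $k=\lceil4/\eta^3\rceil$, the number of runs in line 5 has mean $k/p$ and variance at most $k/p^2$. By Chebyshev's inequality, it is within a factor $1\pm\eta/2$ of its mean with probability at least $1-\eta$. This implies (a).

*(b) Line 9 accepts no sampler whose failure probability exceeds $16\eta$.* By Chebyshev's inequality, such a sampler passes with probability at most $4/(16\eta\cdot M/\eta^2)=\eta/(4M)$. Sum over $M$.

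*(c) Some sampler with $M\le2M^*/\eta$ is accepted.* Assume (a), so that $z_t\ge\frac34Z_t$. The successful outputs of $S'$ have a law $\rho$ with $m'_t\rho\le\mu_t$. For $M\ge M^*$, Proposition 1 and Lemma 1 bound the failure probability, averaged over the guides, by
$$\frac{E(z_t-\hat Z)_+}{z_t}\le\frac{\eta Z_t+2\eta Z_t}{\frac34Z_t}=4\eta.$$
By Markov's inequality, each such round accepts with probability at least $1/2$, independently of earlier rounds. The first $\lceil\log_2(1/\eta)\rceil$ such rounds all have $M\le2M^*/\eta$.

*(d) The first $N=k+\lceil4nM^*/\eta\rceil$ successes of $S'$ take at most $2N/(r_t\eta)$ runs.* This follows from Markov's inequality. Under (c), no more than $N$ successes are needed.

A good rebuilding has $m_t\ge(1-\eta)(1-16\eta)m'_t\ge m'_t-17\eta$. It also has $z_t\le(1+\eta)Z_t$, which supplies the bound on the level needed at the next update. If the rebuilding is not good, which includes the case that it never ends, redefine $m_t=0$. Then
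$$E[m_t\mid\mathcal F_{t-1},f_t]\ge m'_t-21\eta_t.\tag{8}$$

**Summing the losses.** Consider the sequence of deficits
$$1-m_0,\quad1-m'_1,\quad1-m_1,\quad1-m'_2,\quad\ldots$$
To each deficit, add $21\sum\eta_s$, where the sum is over the rebuildings still to come. Stop the sequence when a deficit first reaches $\epsilon/8$. Until then, all rebuildings have been good and the hypotheses of (8) hold.

By (7) and (8), the stopped sequence is a nonnegative supermartingale. Its initial value is $21\sum_s\eta_s<\epsilon\delta/8$. By Ville's maximal inequality, it ever reaches $\epsilon/8$ with probability at most $\delta$.

Outside this event, every rebuilding is good and every $m_t$ exceeds $1-\epsilon/8$. Part 1 follows from $m_tZ_t\le z_t\le(1+\eta_t)Z_t$. Part 2 follows from (b) and Section 2.4. Part 3 follows from (c), (d), and Proposition 1, applied to both $S_{t-1}$ and $S_t$. □

## 6 Common Bidding Languages of Small Width

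We first show that the width is small for every distribution that is entrywise close to low rank.

**Proposition 2** *Suppose that at every node there is a nonnegative matrix $A$ of rank at most $R$ with $A(a,y)/c\le\mu(a,y)\le cA(a,y)$. Then $W_\eta(\mu)\le2nc^4R/\eta$.*

**Proof.** Delete zero rows and columns, and let $\tilde A(a,y)=A(a,y)/\sqrt{A(a)A(y)}$. By the Cauchy–Schwarz inequality, $\tilde A$ has operator norm at most 1. Its squared Frobenius norm is therefore at most $R$. Hence
$$E_\mu K_v=\sum_{a,y}\frac{\mu(a,y)^2}{\mu(a)\mu(y)}\le c^4R.$$
Apply Markov's inequality at each of the $2n-1$ nodes. □

An *interface* at $v$ is a function $\iota_v(a)$ such that, under $\mu_0$, the parts $a$ and $y$ are independent given $\iota_v(a)$. A security is *inside* at $v$ if it depends only on $a$. Otherwise, it is *outside* at $v$ if it depends only on $(\iota_v(a),y)$. In the remaining case it *straddles* $v$. A single variable never straddles a node.

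For $\pi_h$ and the bracket tree, we can use the winner of $u$ at $B_u$, the two teams playing $u$ at $B_u\setminus\{u\}$, and the value of the variable at a leaf. These interfaces take at most $(n+1)^2$ values. As long as no traded security straddles a node, the rank at that node is at most $(n+1)^2$. So Proposition 2 covers the tournament Bayesian networks of [6], as well as all prices within a constant factor of $\pi_h$, the setting of [22].

In a martingale market we can allow many straddling trades, because their cost is governed by the squares of their sizes.

**Theorem 3** *Consider a martingale market with interfaces taking at most $J$ values. Suppose that each update either announces a variable or trades at most $\beta_tb$ shares of a security, where $\beta_t\le1$. Suppose that the variable, or the security and $\beta_t$, are determined by $\mathcal F_{t-1}$. Finally, suppose that at every node $v$ we always have*
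$$\sum_{t:\text{ the security of update }t\text{ straddles }v}\beta_t^2\le B.$$
*Then, with probability at least $1-2\delta$, parts 1 and 2 of Theorem 1 hold for all $t$, and update $t$ and each run of $S_t$ take time polynomial in $n,t,J,e^B,1/\epsilon,1/\delta$. The algorithm need not know the interfaces or $B$.*

**Proof.** Fix $t$ and $v$. Write $i=\iota_v(a)$, let $\mu_s(i,y)$ be the corresponding marginal, and read $0/0$ as 0. Define three products over the updates $s\le t$:
$$\Phi(a)=\prod_{\text{inside}}\frac{\mu_s(a)}{\mu_{s-1}(a)},\qquad\Psi(i,y)=\prod_{\text{outside}}\frac{\mu_s(i,y)}{\mu_{s-1}(i,y)},\qquad\Gamma_t(x)=\prod_{\text{straddling}}\frac{\mu_s(x)}{\mu_{s-1}(x)}.$$
Whenever $\mu_t(x)>0$, each factor equals $f_s(x)/r_s$, so
$$\mu_t(x)=\mu_0(a)\,\mu_0(y\mid i)\,\Phi(a)\,\Psi(i,y)\,\Gamma_t(x).$$
The type of each update is determined in advance, and each factor has conditional mean at most 1. Hence $E\Phi(a)\le1$ and $E\Psi(i,y)\le1$. Put
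$$G(a)=\mu_0(a)\Phi(a),\qquad G'(y)=\sum_{j:\,\mu_0(j)>0}\mu_0(y\mid j)\Psi(j,y).$$
Then $E|G|\le1$ and $E|G'|\le J$. For the distribution $\mu_t$ we have
$$K_v(x)\le\frac{G(a)}{\mu_t(a)}\cdot\frac{G'(y)}{\mu_t(y)}\cdot\Gamma_t(x).\tag{9}$$

Draw a history, and then draw $x$ from $\mu_t$. The first two factors in (9) have means at most 1 and $J$. To bound the third, fix $x$ and consider a straddling update $s$ with $\mu_{s-1}(x)>0$. The ratio $\ell=\mu_s(x)/\mu_{s-1}(x)$ has conditional mean 1 and lies in $[e^{-\beta_s},e^{\beta_s}]$. From $(\ell-e^{-\beta_s})(e^{\beta_s}-\ell)\ge0$ we get
$$E[\ell^2\mid\mathcal F_{s-1}]\le2\cosh\beta_s-1\le e^{\beta_s^2}.$$
It follows that $\mu_s(x)\Gamma_s(x)\exp(-\sum\beta_{s'}^2)$ is a supermartingale, where the sum is over straddling updates $s'\le s$. Thus $E\sum_x\mu_t(x)\Gamma_t(x)\le e^B$.

Hölder's inequality now gives $E[K_v^{1/3}]\le(Je^B)^{1/3}$. A union bound over the nodes and two applications of Markov's inequality yield
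$$\Pr[W_t>L]\le\frac{2n}{\eta_t}\left(\frac{Je^B}{L}\right)^{1/3}.$$
For $L=Je^B(2n/\eta_t^2)^3$, this bound equals $\eta_t$.

Every trade has $r_t\ge1/e$. By the martingale property, each value of a variable is announced with probability at most its current price, so an announcement has $r_t<\eta_t$ with probability at most $\eta_t$. Since $2\sum_t\eta_t\le\delta$, Theorem 1 completes the proof. □

**Example 3** Consider a martingale tournament market that opens at $\pi_h$, with updates of the form in Theorem 3. The runtime is polynomial when all of the following are offered together.

- Any number of announcements, and of trades on "team $T$ wins match $u$" and "team $T$ meets team $T'$". These straddle no node.
- Any number of trades on functions of a constant number of fixed totals, such as the number of upsets or the sum of the winners' seeds. A total adds a polynomially bounded integer score for each match, determined by its teams and its winner. Include the partial totals in the interfaces at non-leaf nodes. This covers the bet that at least half the first-round favorites win, which [22] singles out as unlikely to have a small DNF formula.
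- For each sub-bracket, trades on arbitrary securities about its matches, with $\sum\beta_t^2=O(1)$. A node lies in at most $\log_2(n+1)$ sub-brackets, so $B=O(\log n)$. □

**Example 4** Let $X$ be uniform on $\{0,1\}^n$. For every pair $i<j$, fix an arbitrary Boolean function of $X_i,\ldots,X_j$. Observe it independently a constant number of times, each report being correct with odds $e^{1/(j-i)}$ to 1. Use the tree whose non-leaf nodes are the prefixes, with constant interfaces there and the identity at leaves. At most $d$ pairs at distance $d$ straddle a prefix, so $B=O(\sum_{d<n}d/d^2)=O(\log n)$. Algorithm 1 therefore approximately samples the posterior in polynomial time, with high probability. Here the interaction graph can be complete, and the strengths of the factors across the middle cut sum to $\Theta(n)$. □

## 7 Limits of the Approach

We now show that the martingale assumption, the dependence on the width, and the additive error are all needed in Theorem 1.

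**Proposition 3** *The following hold for every choice of decomposition trees.*

*(a) Unless NP = RP, no randomized polynomial-time algorithm prices DNF securities within $1/4$, with probability $3/4$, after arbitrary sequences of DNF trades. This holds even if $\mu_0$ is uniform, each trade has at most $b$ shares, and $W_\eta(\mu_t)\le4n/\eta$ for all $t$ and $\eta\in(0,1)$.*

*(b) For each $4\le k\le n$, there is a martingale market with $k$ updates, all $r_t=1/2$, and all widths at most $2^k$, in which pricing a literal within $1/4$ with probability $3/4$ requires more than $2^k/16$ evaluations of the updates.*

*(c) Unless NP = RP, no randomized polynomial-time algorithm prices a literal within a factor of 2, with probability $3/4$, in martingale markets. This holds even for $T$ DNF trades of at most $b$ shares each, with $W_\eta(\mu_t)\le2$ for all $t\le T$ and $\eta\ge2^{-T}$.*

**Proof.** (a) Let $\phi$ be a CNF formula with at most one satisfying assignment. Valiant and Vazirani [20] show that deciding the satisfiability of such formulas in randomized polynomial time implies NP = RP. Sell $b\ln2$ shares of the DNF security $\neg\phi$, and do so $2n$ times. Each $w_t$ is constant except at one point at most, so it has rank at most 2 at every node. Proposition 2 bounds the width. The final price of $\neg\phi$ is 1 if $\phi$ is unsatisfiable, and at most $2^{-n}$ otherwise.

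(b) Let $A_0=\{0,1\}^k$, and let $A_t$ be a uniformly random half of $A_{t-1}$. Start from the uniform distribution, and let $f_t$ indicate that the first $k$ variables lie in $A_t$. This is a martingale market. The remaining variables are independent and cancel from $K_v$, so $K_v\le2^k$.

The final price of $x_1$ is the first bit of the only element $X$ of $A_k$. Let each query reveal all the sets containing the queried point of $\{0,1\}^k$. By symmetry, $X$ remains uniform over the unqueried points until it is found. With $2^k/16$ distinct queries, it is found with probability $1/16$. The probability of not finding it but guessing its first bit is at most $1/2$. The total is less than $3/4$.

(c) Let $\phi$ be a CNF formula on $x_2,\ldots,x_n$, and let $T=100n$. Under $\mu_0$, let $x_1=1$ with probability $4^{-T}$, and let the other variables be independent and uniform.

Every trade buys or sells $b\ln2$ shares of the DNF security $x_1\wedge\neg\phi$. This moves its price from $p$ to $2p/(1+p)$ or to $p/(2-p)$. Buying with probability $(1+p)/3$ makes the market a martingale. The price of $x_1$ never exceeds $2^{-T}$. Given $x_1=0$ the distribution is a product, so $K_v\le2$ on that event. This gives the bound on the width.

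The history is within total variation distance $T2^{-T}$ of one in which each trade is independently a purchase with probability $1/3$. We can sample the latter efficiently. With probability $1-o(1)$, sales exceed purchases by at least $2n$. In that case, the price of $x_1$ is at least $4^{-T}2^{1-n}$ if $\phi$ is satisfiable, and at most $2\cdot4^{-T}4^{-n}$ otherwise. A factor-2 approximation would put SAT in BPP, which implies NP = RP. □

In the market of part (b), the final distribution has width 1. The runtime must therefore depend on the widths along the whole history.

## 8 Future Work

Several questions remain. Can the exponents in Lemma 1 be lowered enough for use in a real tournament market? Can a good decomposition tree be found, and revised, from the samples themselves? Can our method be combined with Markov chain methods, which tolerate many weak interactions across a cut? Finally, Proposition 3(a) rules out arbitrary order flow, but real order flow is presumably neither adversarial nor exactly a martingale. How much systematic bias can a pricing algorithm tolerate?
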